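# AN INTEGRAL TEST FOR ROBUST RECURSIVE ESTIMATION OF HEAVY-TAILED AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

Running title: Limits of Robust Recursive Estimation

## Summary

Ruppert showed that a bounded influence estimate of an autoregression is asymptotically equivalent to a generalized Robbins-Monro process when the innovations $u_n$ have four moments. We find how far this equivalence extends, for monotone score functions, Huber-type weights, and innovations with a positive density and either a finite mean or suitably regular tails. Some nonrandom sequence of gain matrices yields equivalence if and only if
$$\int_1^\infty \{t\,E\min(|u_1|,t)\}^{-1}dt=\infty .$$
Cauchy tails just pass this test. For tail index $\gamma<1$ we determine which regularly varying rates nonrandom gains can attain. The best exponent is $1/(1+\gamma)$, against $1/(2\gamma)$ for the nonrecursive estimate.

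We also analyze Ruppert's estimated gains, with a lower truncation of the estimated slope. They yield equivalence when the mean is finite. For a first order autoregression with Cauchy innovations they yield a consistent estimate whose exponent of convergence is a nondegenerate random variable.

## 1. Introduction.

Consider the stationary autoregression
$$Y_n=Z_n'\theta+u_n,\qquad Z_n=(Y_{n-1},\dots,Y_{n-p})'. \tag{1.1}$$
A bounded influence estimate $\hat\theta_n$ solves
$$\sum_{k=1}^n g(Z_k)Z_k\,\psi(Z_k'\hat\theta_n-Y_k)=0, \tag{1.2}$$
where $\psi$ and $g(z)z$ are bounded. Its recursive counterpart, with gain matrices $D_n$, is
$$\tilde\theta_{n+1}=\tilde\theta_n-D_n\,g(Z_n)Z_n\,\psi(Z_n'\tilde\theta_n-Y_n). \tag{1.3}$$

Campbell (1982) studied the consistency of such recursions. Ruppert (1981) applied his representation theorem to (1.3), assuming $Eu_1^4<\infty$. He found that the two estimates are asymptotically equivalent if $D_n=(ncS)^{-1}$, where $c=E\dot\psi(-u_1)$ and $S=Eg(Z_1)Z_1Z_1'$. He also proposed substituting running estimates for $c$ and $S$, and left the behavior of that procedure open.

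Later representation theorems include those of Englund, Holst and Ruppert (1989) and Sharia (2010). Kouritzin and Sadeghi (2015) and Wang et al. (2021) obtain rates for stochastic approximation with heavy tails, but their mean regression functions have a finite derivative at the root. For the weights used below, that derivative is infinite as soon as $E|u_1|=\infty$. Nonstandard limits for the classical Robbins-Monro process were studied by Kersting (1978), and nonrecursive M-estimates of heavy-tailed autoregressions by Davis, Knight and Liu (1992). We know of no earlier result that decides whether *some* choice of gains makes (1.3) as good as (1.2).

We settle this for nonrandom gains under assumptions A1 to A4 below. These require a monotone $\psi$, the weights $g(z)=1/\max(1,\|z\|)$, a positive innovation density, and some regularity of $L(t)=E\min(|u_1|,t)$. The deciding condition is
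$$\int_1^\infty\frac{dt}{tL(t)}=\infty. \tag{1.4}$$
If (1.4) holds, explicit gains give equivalence (Theorem 3.1). If it fails, no nonrandom gains give even the rate of $\hat\theta_n$, from any starting value other than $\theta$ (Theorems 3.2 and 3.3). This is so even if the gains are tuned to the true parameter and innovation law, and they need not be monotone or positive definite. For tail index below one, a series test describes the rates that remain possible (Theorem 3.4).

Condition (1.4) is Osgood's uniqueness condition for the mean differential equation of (1.3). When it fails, that equation reaches its root in finite time. Gains small enough to give the precision of $\hat\theta_n$ are then summable, and summable gains may never correct an early error.

Section 4 treats the estimated gains, with the estimate of $c$ truncated below. They succeed when $E|u_1|<\infty$. For $p=1$ and Cauchy innovations they are asymptotically half as large as they should be. The error then decays with a random exponent, which is arbitrarily small with positive probability.

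Our representation has a remainder that is small in probability, whereas Ruppert's is almost sure. Our lower bounds concern the recursion (1.3), not all recursive methods.

## 2. Notation and assumptions.

Norms of vectors and matrices are Euclidean, and $K$ is a nonrandom constant that may change between occurrences. The symbols $O$ and $o$ refer to almost sure behavior, and $O_P$ and $o_P$ to behavior in probability. We write $\ell=\ell_n=\log n$ and $\mathcal F_n=\sigma(u_k:k\le n)$. An interval $J$ is a set of $|J|$ consecutive integers. The starting value $\tilde\theta_1$ is nonrandom.

The following assumptions are in force throughout.

**A1.** The $u_n$ are iid with an everywhere positive density. The roots of $x^p-\sum_{i=1}^p\theta^{(i)}x^{p-i}$ have modulus less than one, and $\{Y_n\}$ is the stationary solution of (1.1).

**A2.** $\psi$ is bounded, nondecreasing and Lipschitz. The function $\lambda(t)=E\psi(t-u_1)$ satisfies $\lambda(0)=0$ and $c=\lambda'(0)>0$.

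**A3.** $g(z)=1/\max(1,\|z\|)$.

**A4.** The function $\omega(r)=E\min(1,r|u_1|)=rL(1/r)$ is regularly varying at zero with index $\gamma\in(0,1]$. If $\gamma=1$, then $L(t\log t)/L(t)\to1$ as $t\to\infty$.

REMARKS. A4 holds with $\gamma=1$ whenever $E|u_1|<\infty$, and also if $P(|u_1|>t)\sim Ct^{-1}(\log t)^\tau$ for a real $\tau$. It holds with $\gamma<1$ if this tail is regularly varying with index $-\gamma$. Other cutoffs in A3 reduce to ours by a change of scale. By A1 and A2, $\lambda'(t)=E\dot\psi(t-u_1)$ is bounded and continuous, where $\dot\psi$ is a bounded Borel version of the derivative. For regular variation we refer to Bingham, Goldie and Teugels (1987).

Put $h(z)=g(z)z$, $\xi_n=\tilde\theta_n-\theta$, and
$$W_n=h(Z_n)\psi(-u_n),\qquad G_n(x)=h(Z_n)\psi(Z_n'x-u_n)-W_n,$$
$$m(x)=EG_n(x)=Eh(Z_1)\lambda(Z_1'x).$$
Then
$$\xi_{n+1}=\xi_n-D_n\{G_n(\xi_n)+W_n\}, \tag{2.1}$$
$$G_n(0)=0,\qquad \|G_n(x)-G_n(y)\|\le K\min(1,\|Z_n\|\,\|x-y\|). \tag{2.2}$$

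We have $Z_n=\sum_{i\ge0}\phi_iu_{n-1-i}$, where the vectors $\phi_i$ decay geometrically and $\phi_0,\dots,\phi_{p-1}$ span $\mathbb R^p$. The $W_n$ are bounded, stationary, ergodic martingale differences with a positive definite covariance matrix $\Sigma$. Hence $M_n=\sum_{k\le n}W_k$ satisfies $n^{-1/2}M_n\to N(0,\Sigma)$ in distribution.

Concavity and Potter's bounds give
$$\omega(sr)\le s\,\omega(r)\quad(s\ge1),\qquad \omega(sr)\le Ks^{\gamma/2}\omega(r)\quad(s,r\le1). \tag{2.3}$$
If $\gamma=1$, iterating A4 gives $L(t(\log t)^C)\sim L(t)$ for every real $C$.

Define $\delta_n$ by $\omega(\delta_n)=n^{-1/2}$ for $n\ge2$, and let $\delta_1=\delta_2$. This sequence is regularly varying with index $-1/(2\gamma)$. The integral in (1.4) equals $\int_0^1dr/\omega(r)$, which converges or diverges with $\sum n^{1/2}(\delta_n-\delta_{n+1})$. Interchanging summations shows that (1.4) is equivalent to
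$$\sum n^{-1/2}\delta_n=\infty. \tag{2.4}$$
In particular, (1.4) forces $\gamma=1$.

## 3. Main results.

**LEMMA 3.1.** *(i) $E\min(1,r\|Z_1\|)\le K\omega(r)$, and hence $\|m(x)-m(y)\|\le K\omega(\|x-y\|)$.*

*(ii) $x'm(x)\ge K^{-1}\|x\|\,\omega(\|x\|)$.*

*(iii) If $\gamma=1$, then $m(x)=L(1/\|x\|)\{Ax+o(\|x\|)\}$ as $x\to0$, where $A$ is the positive definite matrix*
$$A=\frac{cS}{E|u_1|}\ \ \text{if }E|u_1|<\infty,\qquad A=c\sum_{i:\,\phi_i\ne0}\frac{\phi_i\phi_i'}{\|\phi_i\|}\ \ \text{otherwise}.$$

PROOF. The expectation in (i) is at most $\min\{1,\sum_i\omega(r\|\phi_i\|)\}$. Apply (2.3) and then (2.2).

For (ii), write $x=rw$ with $\|w\|=1$, and $Z=Z_1$. By A2,
$$x'm(x)\ge K^{-1}r\,E\{g(Z)|Z'w|\min(1,r|Z'w|)\}.$$
Since $Z'w\neq0$ almost surely, compactness of the sphere shows that this is at least $K^{-1}r\min(r,1)$.

Next choose $i<p$ with $|\phi_i'w|\ge K^{-1}$, and write $Z=\phi_iu+Z^o$ with $u$ and $Z^o$ independent. Take $K_1$ with $P(\|Z^o\|\le K_1)\ge\frac12$. If $\|Z^o\|\le K_1$ and $|u|$ exceeds a large constant $K_2$, then $|Z'w|\ge|u|/K$ and $g(Z)\ge1/(K|u|)$. So we also have $x'm(x)\ge K^{-1}r\{\omega(r)-K_2r\}$. The two bounds together give (ii).

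If $E|u_1|<\infty$, (iii) follows by dominated convergence. Otherwise $r=o(\omega(r))$ as $r=\|x\|\to0$. Let $f(z)=h(z)\lambda(z'x)$. Since $\|h(a)-h(b)\|\le2g(a)\|a-b\|$, the bounded function $f$ has Lipschitz constant $Kr$. As $f(0)=0$,
$$\|f(a+b)-f(a)-f(b)\|\le K\min(1,r\|a\|,r\|b\|).$$
Moreover,
$$E\min(1,r|u_1|,r|u_2|)\le r\int_0^\infty P(|u_1|>t)^2dt\le Kr .$$
Splitting off the first $q$ terms of $Z$ and using (2.3) for the others, we get
$$\Big\|m(x)-\sum_{i<q}Ef(\phi_iu_1)\Big\|\le K_q\,r+K\omega(r)\sum_{i\ge q}\|\phi_i\|^{1/2}.$$

Let $\phi_i\ne0$. On the event $\|\phi_i\|^{-1}\le|u_1|\le\varepsilon/r$, the vector $f(\phi_iu_1)$ equals $c|u_1|\phi_i\phi_i'x/\|\phi_i\|$ up to a factor that tends uniformly to one as $\varepsilon\to0$. Slow variation of $L$ gives $tP(|u_1|>t)=o(L(t))$. So the integral of $|u_1|$ over this event is asymptotic to $L(1/r)$, and the complementary event contributes $o(\omega(r))$ to $Ef(\phi_iu_1)$. Let $r\to0$, then $\varepsilon\to0$, then $q\to\infty$. □

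The next lemma concerns the data alone, so it can be used with any gains.

**LEMMA 3.2.** *There is a random integer $N_0$, with $P(N_0>n)\le Kn^{-4}$, such that for all $n\ge N_0$, all intervals $J\subset[1,2n]$, and all $\|x\|\le n^2$ and $0\le r\le n^2$,*
$$\Big\|\sum_JW_k\Big\|\le\ell\,|J|^{1/2}, \tag{3.1}$$
$$\Big\|\sum_J\{G_k(x)-m(x)\}\Big\|\le\ell^4\{1+(|J|\,\omega(\|x\|))^{1/2}\}, \tag{3.2}$$
$$\Big|\sum_J\{\min(1,r\|Z_k\|)-E\min(1,r\|Z_k\|)\}\Big|\le\ell^4\{1+(|J|\,\omega(r))^{1/2}\}. \tag{3.3}$$

PROOF. It suffices to show that the bounds fail at a given $n$ with probability at most $Kn^{-5}$. For (3.1) use Azuma's inequality.

For (3.2), let $q=\lceil\ell^2\rceil$, and define $G_k^*$ by replacing $Z_k$ with $Z_k^*=\sum_{i<q}\phi_iu_{k-1-i}$. Uniformly in $\|x\|\le n^2$,
$$\|G_k(x)-G_k^*(x)\|\le Kn^2\min(1,\|Z_k-Z_k^*\|).$$
The mean of the right side decreases faster than any power of $n$. Outside an event of probability $Kn^{-5}$, the replacement therefore changes every centered sum by at most $K$.

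Along each residue class modulo $q+1$, the $G_k^*(x)$ are iid and bounded, with second moments at most $K\omega(\|x\|)$. Bernstein's inequality, applied to each class, bounds the whole centered sum by $K\ell^3\{1+(|J|\omega(\|x\|))^{1/2}\}$. The exceptional probability is below any prescribed power of $1/n$ if $K$ is large. So the bound holds simultaneously for all $J$ and all $x$ in a grid of mesh $n^{-1-12/\gamma}$.

Finally, $\max_{k\le2n}\|Z_k\|\le n^{12/\gamma}$ except with probability $Kn^{-5}$. Then (2.2) and Lemma 3.1(i) extend the bound to all $x$. The proof of (3.3) is the same. □

We record two consequences. Call $d$ a *gain bound* for $J$ if
$$d\ge\max_J\|D_k\|+\sum_{k,k+1\in J}\|D_{k+1}-D_k\|.$$
Let $n\ge N_0$, $J=[i,i')\subset[1,2n]$ and $s,t\le n^2$. If $\|\xi_k\|\le s$ on $J$, then summation by parts in (3.1), together with (2.2) and (3.3), gives
$$\|\xi_{i'}-\xi_i\|\le Kd\{\ell|J|^{1/2}+|J|\omega(s)+\ell^8\}. \tag{3.4}$$
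If $\|x\|\le s$ and $\|\xi_k-x\|\le t$ on $J$, then (2.2), (3.2) and (3.3) give
$$\Big\|\sum_J\{G_k(\xi_k)-m(x)\}\Big\|\le K\{|J|\omega(t)+\ell^4(|J|\omega(s))^{1/2}+\ell^8\}. \tag{3.5}$$

**LEMMA 3.3.** *Equation (1.2) has a solution with probability tending to one. For any measurable choice of solution, $\|\hat\theta_n-\theta\|/\delta_n$ and its reciprocal are $O_P(1)$. If $\gamma=1$, then*
$$\delta_n^{-1}(\hat\theta_n-\theta)=-A^{-1}n^{-1/2}M_n+o_P(1).$$

PROOF. At $\theta+x$, the left side of (1.2) is $M_n+\sum_{k\le n}G_k(x)$, which is the gradient of a convex function. On the sphere $\|x\|=R\delta_n$, its outward component is at least
$$\{R^\gamma/K-o(1)\}n^{1/2}-\|M_n\|,$$
by Lemma 3.1(ii) and (3.2). When this is positive, there is a zero inside the sphere and none outside. Thus $\hat\theta_n-\theta=O_P(\delta_n)$.

Now (3.2) gives $m(\hat\theta_n-\theta)=-M_n/n+o_P(n^{-1/2})$. The remaining claims follow from the central limit theorem for $M_n$, parts (i) and (iii) of Lemma 3.1, and the identity $L(1/\delta_n)=n^{-1/2}/\delta_n$. □

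We next follow the recursion over blocks, as in Kushner and Clark (1978) and Ruppert's Lemma 3.2. Here $\omega$ takes the place of a Lipschitz bound.

**LEMMA 3.4.** *Let $J=[n,n+j)$ have gain bound $d$, where $n\ge\max(N_0,K)$, $j\le n$ and $\|\xi_n\|\le n^2/2$. Suppose that $0<r\le1$ and*
$$j\,\omega(r)^2\ge\ell^{10},\qquad jd\,\omega(r)\le r/\ell. \tag{3.6}$$
*Put $\rho=\max(\|\xi_n\|,r)$. Then for $i\le j$,*
$$\|\xi_{n+i}-\xi_n\|\le Kjd\,\omega(\rho)\le K\min(\rho,1)/\ell, \tag{3.7}$$
$$\Big\|\xi_{n+i}-\xi_n+\sum_{k=n}^{n+i-1}D_k\,m(\xi_n)\Big\|\le K\ell^{-\gamma/2}jd\,\omega(\rho). \tag{3.8}$$

PROOF. The second inequality in (3.7) follows from (3.6) and (2.3). By (3.6), each of $\ell j^{1/2}$, $\ell^8$ and $\ell^4(j\omega(\rho))^{1/2}$ is at most $j\omega(\rho)/\ell$. Induction on $i$, using (3.4) with $s=2\rho$, now gives the first inequality.

Apply (3.5) with $x=\xi_n$ and $t=K\min(\rho,1)/\ell$, and add (3.1). By (2.3), the partial sums over $J$ of $G_k(\xi_k)+W_k-m(\xi_n)$ are bounded by $K\ell^{-\gamma/2}j\omega(\rho)$. Summation by parts gives (3.8). □

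**LEMMA 3.5.** *Suppose that all large integers are partitioned into blocks satisfying the hypotheses of Lemma 3.4, with $r\to0$. Suppose also that $\sum_JD_k=s_J\{B+o(1)\}$, where $B$ is symmetric and positive definite, $s_J>0$, $jd=O(s_J)$ and $\sum s_J=\infty$. Then $\xi_n\to0$. Moreover, with $|x|_*^2=x'B^{-1}x$, the blocks with $\|\xi_n\|\ge r$ satisfy*
$$|\xi_{n+j}|_*=|\xi_n|_*-s_J\{1+o(1)\}\,\xi_n'm(\xi_n)/|\xi_n|_*. \tag{3.9}$$

PROOF. Expand $|\cdot|_*$ about $\xi_n$, and use (3.7), (3.8) and Lemma 3.1 to get (3.9). For each $\varepsilon>0$, a late block that starts with $|\xi_n|_*\ge\varepsilon$ therefore lowers $|\xi|_*$ by at least a fixed multiple of $s_J$. Since $\sum s_J=\infty$ and the movement within blocks tends to zero, $\limsup|\xi_n|_*\le\varepsilon$. □

**LEMMA 3.6.** *Let $b_n$ be nonincreasing and regularly varying with index $-\beta<0$. Put $\omega_n=\omega(b_n)$ and $a_n=b_n\omega_n$, and assume $\sum a_n=\infty$. Let $D_n=a_nB_n$, where*
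$$B_n\to B,\qquad\sum_{k=n}^{2n}\|B_{k+1}-B_k\|=O(1). \tag{3.10}$$
*Suppose either that $\gamma<1$ and $B=I$, or that $\gamma=1$, $b_n=\delta_n$ and $B=A^{-1}$. Then $\xi_n=O(b_n\ell^C)$ with $C=13/\gamma$. Also, uniformly over intervals $J\subset[n/2,2n]$,*
$$\sum_J\{G_k(\xi_k)-m(\xi_k)\}=O\big(\omega_n^{\gamma/9}(|J|\omega_n+\omega_n^{-1/2})\big). \tag{3.11}$$

PROOF. If $\gamma<1$, divergence of $\sum a_n$ forces $\beta\le1/(1+\gamma)$, so $n\omega_n^2$ grows at least like a positive power of $n$. If $\gamma=1$, then $n\omega_n^2=1$. In both cases the gains are bounded, so $\xi_n=O(n)$.

Use consecutive blocks with
$$j=\lceil\omega_n^{-2}\ell^{-2}\rceil=o(n),\qquad r=r_n=b_n\ell^C,\qquad d=O(a_n).$$
By (2.3), $j\omega(r)^2\ge\ell^{11}/K$ and $jd\,\omega(r)/r=O(\ell^{-2})$. Lemma 3.5 applies with $s_J=ja_n$, and $\xi_n\to0$.

Let $\Omega(s)=\int_s^1dt/\omega(t)$. By (3.9) and Lemma 3.1, a late block with $\|\xi_n\|\ge r_n$ increases $\Omega(|\xi|_*)$ by at least $ja_n/K$ if $\gamma<1$, and by $\{1+o(1)\}ja_n$ if $\gamma=1$.

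By Karamata's representation, there is a sequence $\bar r_n\sim K_1r_n$ with $n(1-\bar r_{n+1}/\bar r_n)\to\beta$. Take $K_1$ so large that $|x|_*\ge\bar r_n/2$ implies $\|x\|\ge r_n$. Over a block, $\Omega(\bar r)$ increases by
$$\{\beta+o(1)\}\,\frac{j\,\bar r_n}{n\,\omega(\bar r_n)}.$$
If $\gamma<1$, this is $o(ja_n)$. If $\gamma=1$, it is $\{\frac12+o(1)\}ja_n$, because $L(1/\bar r_n)\sim L(1/\delta_n)=1/(na_n)$.

In either case, $\Omega(|\xi|_*)-\Omega(\bar r)$ gains at least $ja_n/K$ over each late block that starts with $|\xi_n|_*\ge\bar r_n/2$. Hence some late block starts with $|\xi_n|_*\le\bar r_n$. This inequality passes to the next block, by the same comparison if $|\xi_n|_*\ge\bar r_n/2$ and by (3.7) otherwise. Thus $\xi_n=O(b_n\ell^C)$.

For (3.11), cut $J$ into $O(1+|J|\omega_n^{3/2})$ intervals of length at most $\omega_n^{-3/2}$. By (3.4), the movement of $\xi$ within each is at most $t=O(b_n\omega_n^{1/4}\ell)$, and $\omega(t)=O(\omega_n^{1+\gamma/8}\ell)$. By (3.5) and Lemma 3.1(i), each interval contributes $O(\omega_n^{-1/2+\gamma/9})$. □

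**THEOREM 3.1.** *Assume A1 to A4 and (1.4). Let $D_n=n^{-1/2}\delta_nB_n$, where $B_n$ is $\mathcal F_n$-measurable and (3.10) holds with $B=A^{-1}$. Then, for every starting value,*
$$\delta_n^{-1}(\tilde\theta_{n+1}-\theta)=-A^{-1}n^{-1/2}\sum_{k=1}^nW_k+o_P(1). \tag{3.12}$$
*Consequently $\tilde\theta_{n+1}-\hat\theta_n=o_P(\delta_n)$.*

PROOF. Put $L_n=L(1/\delta_n)$ and $C_n=\sum_{k\le n}L_k$, so that $C_n\sim nL_n=n^{1/2}/\delta_n$. The matrices $B_n^*=C_nD_n$ also satisfy (3.10). By (2.1), $T_n=C_n\xi_{n+1}$ obeys
$$T_n-T_{n-1}=\{L_n\xi_n-B_n^*m(\xi_n)\}-B_n^*\{G_n(\xi_n)-m(\xi_n)\}-B_n^*W_n. \tag{3.13}$$

Consider the first term. If $\|\xi_n\|\ge\delta_n/\ell$, then Lemma 3.6 and A4 give $L(1/\|\xi_n\|)\sim L_n$, and the term is $o(L_n\|\xi_n\|)$ by Lemma 3.1(iii). Otherwise both of its parts are $o(n^{-1/2})$. Its norm is therefore at most $\varepsilon_n(\|T_{n-1}\|/n+n^{-1/2})$, where $\varepsilon_n\to0$ almost surely.

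The partial sums of the second term are $O(n^{4/9})$, by (3.11) and summation by parts on dyadic intervals.

For the third term, let $\bar B_k=B_k^*$ if $k\geq 1$ and $\|B_k^*-A^{-1}\|\le1$, and let $\bar B_k=A^{-1}$ otherwise. The martingale $U_n=\sum_{k\le n}\bar B_{k-1}W_k$ differs from $\sum_{k\le n}B_k^*W_k$ by $O(\ell)$, by (3.10). By bounded convergence, $E\|U_n-A^{-1}M_n\|^2=o(n)$.

Summing (3.13) now gives
$$\|T_n+U_n\|\le R_n+o(n^{1/2}),\qquad R_n=\sum_{k\le n}\varepsilon_k\|T_{k-1}\|/k.$$
Fix $0<\varepsilon<\frac14$. For all large $n$,
$$R_n\le(1+\varepsilon/n)R_{n-1}+\varepsilon(\|U_{n-1}\|+n^{1/2})/n.$$
Iterating,
$$R_n\le O(n^{1/4})+\varepsilon\sum_{k\le n}(n/k)^{1/4}(\|U_{k-1}\|+k^{1/2})/k.$$
The last sum has expectation at most $Kn^{1/2}$. Since $\varepsilon$ is arbitrary, $R_n=o_P(n^{1/2})$, which proves (3.12). The last assertion follows from Lemma 3.3. □

The lower bound comes next.

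**THEOREM 3.2.** *Assume A1 to A4. Let $b_n\ge\delta_n$ be nonincreasing, with $\sum b_n\omega(b_n)<\infty$. Let $D_n$ be any nonrandom matrices, and let $\tilde\theta_1\ne\theta$.*

*(i) If $\sum\|D_n\|<\infty$, then $\inf_n\|\tilde\theta_n-\theta\|>0$ with positive probability.*

*(ii) If $\sum\|D_n\|=\infty$, then $\limsup\|\tilde\theta_n-\theta\|/b_n=\infty$ almost surely.*

*In neither case is $\tilde\theta_n-\theta=O_P(b_n)$.*

PROOF. In case (i), choose $N$ so that the steps from $N$ onward have total length at most $\|\xi_1\|/4$. The continuous function $\psi$ has a zero, and the innovation density is positive. So for any $\varepsilon>0$ there is positive probability that $|\psi(Z_k'\xi_k-u_k)|<\varepsilon$ for all $k<N$. For small $\varepsilon$, this event implies $\|\xi_n\|\ge\|\xi_1\|/2$ for all $n$.

In case (ii), we first claim that for every $R\ge1$ there are arbitrarily late intervals $J=[n,n+j)$ with
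$$j\le R^{-6}\omega(b_n)^{-2},\qquad\sigma^2:=\sum_J\|D_k\|^2\ge R^2b_n^2. \tag{3.14}$$
Suppose not. For large $N$, the integer $j=\lfloor R^{-6}\omega(b_N)^{-2}\rfloor$ lies in $[1,N]$. Cover $[N,2N)$ by at most $2N/j$ consecutive intervals of length $j$. The Cauchy-Schwarz inequality gives
$$\sum_{N\le k<2N}\|D_k\|\le2Nj^{-1/2}Rb_N\le KR^4Nb_N\omega(b_N).$$
By Cauchy condensation $\sum\|D_k\|<\infty$, a contradiction.

For $R=2,4,8,\dots$ choose such intervals, with $n\to\infty$ and with $j$ minimal for the given $n$. All limits below are along this sequence. Put
$$X=\sum_JD_kW_k,\qquad\Gamma=K\sum_J\|D_k\|\min(1,R^2b_n\|Z_k\|),$$
with $K$ as in (2.2). If $\|\xi_k\|\le R^2b_n$ throughout $J$, then
$$\|X\|\le\|\xi_n\|+\|\xi_{n+j}\|+\Gamma. \tag{3.15}$$
By (3.14),
$$E\Gamma\le K\sigma j^{1/2}R^2\omega(b_n)\le K\sigma/R,$$
so $\Gamma/\sigma\to0$ almost surely. On the other hand, $E\|X\|^2\ge\sigma^2/K$, and $E\|X\|^4\le K\sigma^4$ by Burkholder's inequality. The Paley-Zygmund inequality yields
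$$P(\|X\|\ge\sigma/K)\ge1/K. \tag{3.16}$$

Replacing all innovations before a fixed time by zero changes $W_k$ by a geometrically decreasing amount. Thus $\limsup\|X\|/\sigma$ is a tail variable, and by (3.16) it is almost surely positive. On the event $\sup_k\|\xi_k\|/b_k<\infty$, (3.15) would make it zero. This proves (ii).

Finally, suppose that $\xi_n=O_P(b_n)$. By minimality of $j$, the sum of $\|D_k\|^2$ over $J$ without its last element is less than $R^2b_n^2$. Over this shortened interval, the partial sums of $D_kW_k$ are uniformly $O_P(Rb_n)$ by Doob's inequality, and the corresponding part of $\Gamma$ has mean at most $Kb_n$. Induction on $k$ shows that $\|\xi_k\|\le R^2b_n$ throughout $J$, with probability tending to one. Then (3.15) gives $X=o_P(\sigma)$, contradicting (3.16). □

**THEOREM 3.3.** *Assume A1 to A4, and let $\tilde\theta_1\ne\theta$. The following are equivalent.*

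*(i) Condition (1.4) holds.*

*(ii) Some nonrandom gains give $\tilde\theta_{n+1}-\hat\theta_n=o_P(\delta_n)$.*

*(iii) Some nonrandom gains give $\tilde\theta_n-\theta=O_P(\delta_n)$.*

PROOF. Theorem 3.1 with $B_n=A^{-1}$ shows that (i) implies (ii). By Lemma 3.3, (ii) implies (iii). If (i) fails, then so does (2.4), and Theorem 3.2 with $b_n=\delta_n$ excludes (iii). □

For $\gamma<1$, the series in Theorem 3.2 gives an exact test.

**THEOREM 3.4.** *Assume A1 to A4 with $\gamma<1$, and let $\tilde\theta_1\ne\theta$. Let $b_n$ be nonincreasing and regularly varying with negative index. Some nonrandom gains give $\tilde\theta_n-\theta=O_P(b_n)$ if and only if*
$$\sum b_n\omega(b_n)=\infty.$$
*In that case $D_n=b_n\omega(b_n)I$ will do.*

PROOF. If the series converges, it still converges when $b_n$ is replaced by $\max(b_n,\delta_n)$, and Theorem 3.2 applies.

Suppose it diverges. Use the stated gains and the notation of Lemma 3.6. Let $T=\lceil\omega_n^{-2}\ell^{C+2}\rceil$, which is $o(n)$. For $n-T\le k\le n$ put
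$$\zeta_k=\xi_k+\sum_{i=n-T}^{k-1}a_i\{G_i(\xi_i)-m(\xi_i)\}.$$
By (3.11) and summation by parts, $\max_k\|\zeta_k-\xi_k\|=o(b_n)$. Also $\zeta_k$ is $\mathcal F_{k-1}$-measurable, and
$$\zeta_{k+1}=\zeta_k-a_k\{m(\xi_k)+W_k\}.$$

Let $e_k=\zeta_k/\|\zeta_k\|$, with $e_k=0$ if $\zeta_k=0$. If $\|\zeta_k\|>Rb_n$ with $R\ge1$, and $n$ is large, then Lemma 3.1 gives
$$\|\zeta_{k+1}\|\le\|\zeta_k\|-a_k\{K^{-1}\omega(Rb_n)-K\omega_n\}-a_ke_k'W_k+Ka_n^2/b_n.$$
Since $\omega(Rb_n)\sim R^\gamma\omega_n$, we can fix $R$ so that the right side is at most $\|\zeta_k\|-a_n\omega_n-a_ke_k'W_k$. Define
$$X=\max_{0\le i\le T}\Big\{-\sum_{k=n-i}^{n-1}a_ke_k'W_k-\tfrac12ia_n\omega_n\Big\}.$$
Summing from the last $k$ with $\|\zeta_k\|\le Rb_n$ gives $\|\zeta_n\|\le Rb_n+Ka_n+X$. If there is no such $k$, then $\|\zeta_n\|\le X$, because $\frac12Ta_n\omega_n\ge\|\xi_{n-T}\|$ for large $n$.

Apply Doob's inequality separately to the range $i\le t\omega_n^{-2}$ and to the ranges $2^{s-1}t\omega_n^{-2}<i\le2^st\omega_n^{-2}$, $s\ge1$. This gives
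$$P(X>tb_n)\le\sum_{s\ge0}\frac{K}{2^st}.$$
Hence $X$, $\zeta_n$ and $\xi_n$ are all $O_P(b_n)$. □

## 4. Applications.

We first specialize the tests, and then turn to gains computed from the data.

PARTICULAR TAILS.

If $E|u_1|<\infty$, the gains $D_n=(ncS)^{-1}$ satisfy the hypotheses of Theorem 3.1. Under A1 to A3, Ruppert's equivalence thus needs one moment instead of four.

If $P(|u_1|>t)\sim Ct^{-1}(\log t)^\tau$, nonrandom gains can give equivalence exactly when $\tau\le0$.

If $P(|u_1|>t)\sim Ct^{-\gamma}$ with $\gamma<1$, then $\hat\theta_n$ has exact rate $n^{-1/(2\gamma)}$. Nonrandom gains attain the rate $\{n(\log n)^\tau\}^{-1/(1+\gamma)}$ exactly when $\tau\le1$.

ESTIMATED GAINS.

Fix $c_0\in(0,c)$, and let
$$D_n=(\tilde c_nQ_n)^{-1},\qquad Q_n=I+\sum_{k\le n}g(Z_k)Z_kZ_k', \tag{4.1}$$
$$\tilde c_n=\max\Big\{c_0,\ n^{-1}\sum_{k\le n}\dot\psi(Z_k'\tilde\theta_k-Y_k)\Big\}.$$
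This is Ruppert's proposal, with $I$ and $c_0$ inserted so that the inverse exists. Truncation of an estimated slope goes back to Venter (1967).

The matrices $Q_k^{-1}$ decrease, and $|\tilde c_{k+1}-\tilde c_k|\le K/k$. So $K\|Q_n^{-1}\|$ is a gain bound for $[n,2n]$. The variables $\dot\psi(Z_k'\xi_k-u_k)-\lambda'(Z_k'\xi_k)$ are bounded martingale differences. By Azuma's inequality we may enlarge $N_0$, keeping its tail bound, so that
$$|\tilde c_n-c|\le n^{-1/2}\ell+n^{-1}\sum_{k\le n}|\lambda'(Z_k'\xi_k)-c|\qquad(n\ge N_0). \tag{4.2}$$

**THEOREM 4.1.** *Assume A1 to A4, and use the gains (4.1).*

*(i) If $E|u_1|<\infty$, then for every starting value $\tilde\theta_n\to\theta$ almost surely and $\tilde\theta_{n+1}-\hat\theta_n=o_P(n^{-1/2})$.*

*(ii) If (1.4) fails, then $P(\tilde\theta_n\to\theta)\to0$ as $\|\tilde\theta_1\|\to\infty$.*

PROOF. In case (i), $Q_n/n\to S$. Lemma 3.5 applies with $j=\lceil n/\ell^2\rceil$, $r=n^{-1/4}$, $B=S^{-1}$ and $s_J=j/(n\tilde c_n)$. So $\xi_n\to0$. By (4.2) and the ergodic theorem, for every $\varepsilon>0$,
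$$\limsup|\tilde c_n-c|\le E\sup\{|\lambda'(t)-c|:|t|\le\varepsilon\|Z_1\|\}.$$
Thus $\tilde c_n\to c$, and Theorem 3.1 applies.

For (ii), note that $x'G_k(x)\le Kg(Z_k)(Z_k'x)^2$. Sum over $k\le n$ with $\|x\|=\delta_n$, and use Lemma 3.1(ii) and (3.2). This gives $\|Q_n^{-1}\|=O(n^{-1/2}\delta_n)$. The whole path of $\tilde\theta_n$ therefore has length at most $K\sum\|Q_n^{-1}\|$, a finite random variable that does not depend on $\tilde\theta_1$. □

CAUCHY INNOVATIONS.

Let $p=1$ and let $u_1$ be standard Cauchy. Then $Z_1$ is Cauchy with scale $1/(1-|\theta|)$. Put
$$\kappa=\frac{2}{\pi(1-|\theta|)},\qquad q_n=\frac1{\kappa n\log n}.$$
By Theorem 3.1, the gains $2q_n/c$ give equivalence with $\hat\theta_n$, at the rate $n^{-1/2}/\log n$.

The gains (4.1) behave instead like $q_n/c$. The reason is that $Q_n$ measures the mean of $|Z_1|$ truncated near $n$, while the slope of $m$ at distance $\delta_n$ depends on the mean truncated near $n^{1/2}$. The resulting factor $\frac12$ is exactly the boundary value in Ruppert's eigenvalue condition.

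**THEOREM 4.2.** *Assume A1 to A3, with $p=1$ and standard Cauchy innovations. Use the gains (4.1), and let $\tilde\theta_1\ne\theta$. There is a random variable $V$ with values in $(0,\frac12]$ such that, almost surely,*
$$\max(|\tilde\theta_n-\theta|,\ n^{-1/2})=n^{-V+o(1)}.$$
*Moreover, $P(V\le\varepsilon)\ge e^{-K/\varepsilon}$ for all small $\varepsilon>0$. In particular, $\tilde\theta_n$ is strongly consistent, but $\tilde\theta_n-\theta$ is not $O_P(n^{-\varepsilon})$ for any $\varepsilon>0$.*

PROOF. We have $E\min(|Z_1|,t)=\kappa\log t+O(1)$ as $t\to\infty$, and $\lambda''$ is bounded. Splitting the expectation that defines $m$ at $|Z_1|=1/|x|$ gives
$$m(x)=c\kappa x\{\log(1/|x|)+O(1)\},\qquad0<|x|\le1. \tag{4.3}$$

*Step 1: the gains.* Note that $|z|-1\le g(z)z^2\le|z|$. Apply (3.3) with $J=[1,n]$ and $r=\ell^{10}/n$. For $n\ge\max(N_0,K)$ this gives
$$Q_n\ge\kappa n(\ell-K\log\ell),\qquad\text{so that}\qquad Q_n^{-1}\le q_n(1+K\ell^{-1/2}). \tag{4.4}$$
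The event $\{N_0\le n,\ \max_{k\le n}|Z_k|\le n\ell\}$ has probability at least $1-K/\ell$. The integral of $Q_n$ over it is at most $\kappa n(\ell+K\log\ell)$. Together with (4.4), this shows that
$$E\min(1,|q_nQ_n-1|)\le K\ell^{-1}\log\ell.$$
Multiplying by $q_n$, summing, and using (4.4) again, we obtain
$$\sum|Q_n^{-1}-q_n|<\infty\quad\text{almost surely}. \tag{4.5}$$

*Step 2: consistency.* Lemma 3.4 applies with
$$j=\lceil n/\ell^2\rceil,\qquad r=r_n=n^{-1/2}\ell^7,\qquad d=Kq_n .$$
The errors in (3.8) are summable over consecutive blocks, while $\sum D_k=\infty$ by (4.5). The function $m$ is bounded and nondecreasing, with $xm(x)>0$ for $x\ne0$, and the movement within blocks tends to zero. Hence $\xi_n\to0$.

*Step 3: a recursion for the exponent.* In this step $n\ge\max(N_0^2,K)$ and all constants are nonrandom. Let $v_n$ be $\log(1/|\xi_n|)$ clipped to the interval $[1,\log(1/r_n)]$, and put
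$$y_n=\log v_n-\log\log(1/r_n)\le0.$$
In (3.7) we have $\omega(\rho)/\rho\le Kv_n$. Over a block, $\log r_n$ changes by at most $Kjq_n\ell$, and this affects $v$ only when $v_n\ge\ell/K$. So for any block that starts after $\max(N_0,K)$,
$$|\log v_{n+i}-\log v_n|+|y_{n+i}-y_n|\le Kjq_n\le K\ell^{-3},\qquad i\le j. \tag{4.6}$$

Summing (4.6) over blocks shows that $v_k\ge v_n/2$ for $n/\ell\le k\le n$. If $v_n>2$, then $|\xi_k|\le e^{-v_n/2}$ for these $k$. Since $|\lambda'(t)-c|\le K\min(1,|t|)$, (4.2) and (3.3) give
$$|\tilde c_n-c|\le K/v_n. \tag{4.7}$$
For $v_n\le2$ this is trivial.

If $r_n<|\xi_n|\le e^{-2}$, then (3.8), (4.3), (4.4) and (4.7) yield
$$\xi_{n+j}/\xi_n=1-\kappa v_n\sum_JQ_k^{-1}+O(jq_nv_n^{1/2}).$$
Over the same block, $\log\log(1/r_n)$ increases by $\kappa\sum_Jq_k+O(jq_n\ell^{-1/2})$. Taking logarithms twice gives
$$y_{n+j}=\min\Big\{0,\ y_n+\kappa\sum_J(Q_k^{-1}-q_k)+O(jq_nv_n^{-1/2})\Big\}. \tag{4.8}$$
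If $|\xi_n|>e^{-2}$, then $v_n\le2$ and (4.8) follows from (4.4) and (4.6). Thus (4.8) holds whenever $y_n<0$.

*Step 4: existence of $V$.* By Step 2, $v_n\to\infty$. Sum (4.8) over the blocks that follow the last one starting with $y=0$, or over all blocks if there is none. By (4.5) and (4.6), $y_n=o(\log\ell)$. Hence $v_n\ge\ell^{1/2}$ eventually, and the increments inside the braces in (4.8) are absolutely summable.

If infinitely many blocks start with $y=0$, it follows that $y_n\to0$. Otherwise $y_n$ is a Cauchy sequence. In both cases $y_n$ has a finite limit $y_\infty\le0$, and $v_n/\log n\to V=\frac12e^{y_\infty}$. This proves the first assertion.

*Step 5: small values of $V$.* For a large integer $N$, consider the event
$$\{|Z_1|\ge N^3,\ N_0\le N\}.$$
By the tail bound on $N_0$, its probability is at least $N^{-3}/K$. On this event every gain is at most $KN^{-3}$, so $|\xi_{N^2}-\xi_1|\le K/N$. Since $\xi_1\ne0$, the value $y^*=y_{N^2}$ satisfies $|y^*+\log\log N|\le K$.

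Start the blocks at $N^2$. Whenever $y_n\ge y^*$, we have $v_n\ge\ell_n/(K\log N)$. By (4.4) and (4.8), any run of blocks whose starting values lie in $[y^*,0)$ raises $y$ by at most
$$K\sum_{k\ge N^2}q_k\Big(\frac{\log N}{\log k}\Big)^{1/2}\le K.$$
By (4.6), a single block raises it by at most $K$. For large $N$ it follows that $y_n\le y^*+K<0$ for all $n\ge N^2$.

Therefore $P(V\le K/\log N)\ge N^{-3}/K$ for all large $N$, which gives the second assertion. □
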